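# A Sharp Composition Law for Guessing Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guessing leakage measures how much a data release shortens a brute-force search for a secret. We determine how it composes. Suppose that each of $m$ conditionally independent releases lowers the guessing entropy by at most a fraction $\delta$. Over all priors and finite alphabets, the largest factor by which they jointly lower it is exactly $2m-1$ for $\delta=0$. It is of order $m\exp(2m\sqrt{\delta/3})$ while $m\delta$ is bounded below one, and it is infinite for $m\delta\ge1$. We prove the corresponding law for every guessing moment of order $\rho\ge1$. The worst case is attained, up to a constant factor, by repeated use of one mechanism on a secret with a Zipf distribution.

## I. Introduction

Data about a secret is seldom released only once. Several services may each publish something correlated with the same password, identity or location, and an attacker can collect all of it. A privacy guarantee for one release is therefore useful only if we know what survives when releases are combined.

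Osia et al. [1] proposed *guessing leakage* as a measure of privacy against an attacker who tries candidates one at a time. It is the drop in the expected number of trials [2], [3] caused by a release. They showed that the best single release under a leakage budget solves a linear program. They also observed that the leakage vanishes whenever the release preserves the order of the candidates, so that information can be disclosed at no measured cost. This raises the question of what happens when several curators each make such a release, or one that is nearly as harmless.

We answer this question up to a constant factor. Releases with zero leakage do help the attacker jointly, but the speed-up is only linear in their number, whatever the alphabet size. A small positive leakage changes the picture, because its *square root* accumulates in the exponent. Splitting a total relative budget $\Delta<1$ among $m$ curators allows a speed-up of order $m\exp(2\sqrt{m\Delta/3})$, and no more. For a uniform secret, the same budget allows at most $1/(1-\Delta)$.

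Worst-case composition is well understood for differential privacy [4], [5]. For information-theoretic measures, [6] and [7] fix the prior and the channel and find the rate at which the leakage saturates under repeated observation. Guessing with pooled side information is studied in [8], for a fixed number of observations of a long memoryless string. It is shown in [9] that the ordering of programs by guessing entropy is not preserved by program contexts, and [10] maximizes the leakage of one release over all secrets. That signals can be complements is familiar in decision theory [11]. To our knowledge, no earlier work gives the worst-case joint guessing leakage in terms of the individual leakages. Our starting point, the decomposition of a distribution into uniform layers, is classical. It underlies slice sampling [12], layered entropy [13], and the extreme points in [1, Remark 3].

**Notations.** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $U^m=(U_1,\dots,U_m)$. The symbol $|\cdot|$ denotes cardinality or Lebesgue measure, and $\triangle$ is symmetric difference. Integrals without limits are over $[0,\infty)$ in each variable. Throughout, $\rho>0$ is fixed, and
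$$r=1+\rho,\qquad C(k)=\sum_{i=1}^k i^\rho .$$
Note that $k^r/r\le C(k)\le k^r$.

## II. System model

### A. Preliminaries

The secret $X$ takes values in $[n]$ with probabilities $p_1\ge\dots\ge p_n>0$. The releases $U_1,\dots,U_m$ have finite alphabets and are conditionally independent given $X$. In the model of [1], this holds when the curators randomize independently and their observations are conditionally independent given $X$. In particular, it holds when they all observe $X$.

### B. Guessing

For $f:[n]\to[0,\infty)$, let $\Phi(f)$ be the minimum of $\sum_xG(x)^\rho f(x)$ over bijections $G:[n]\to[n]$. Guessing in decreasing order of $f$ is optimal, so
$$\Phi(f)=\int C(|\{x:f(x)>v\}|)\,dv. \tag{1}$$
The guessing moments are $M(X)=\Phi(p)$ and $M(X|U)=\sum_u\Phi(p_{X,U}(\cdot,u))$. For $\rho=1$ they are the guessing entropies $H_G(X)$ and $H_G(X|U)$. For a set $S$ of $k$ positive integers, put
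$$\Lambda(S)=\sum_{x\in S}x^\rho-C(k)=\sum_{x\in S\triangle[k]}|x^\rho-k^\rho|. \tag{2}$$

Every release can be refined, at no cost in leakage, to a list of equally likely candidates.

**Proposition 1.** *For every release $U$ there are finite unions of intervals $A(x)\subset[0,\infty)$, with $|A(x)|=p_x$, that have the following properties. If $V$ is uniform on $A(X)$ given $X$, then some function of $V$ has the same joint law with $X$ as $U$. The lists $S(t)=\{x:t\in A(x)\}$ have non-increasing size, and*
$$M(X|U)=\int C(|S(t)|)\,dt,\qquad M(X)-M(X|U)=\int\Lambda(S(t))\,dt. \tag{3}$$

*Proof.* Take disjoint intervals $I_u$ of length $\max_xp_{X,U}(x,u)$. Let $A(x)\cap I_u$ be the initial part of $I_u$ of length $p_{X,U}(x,u)$. The index of the interval containing $V$ is a copy of $U$. The first identity follows from (1), and the second from $\int\sum_{x\in S(t)}x^\rho\,dt=M(X)$. Finally, $S(t)$ is piecewise constant, and its pieces can be sorted by size. ∎

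### C. Brute-force attack on several releases

**Definition 1.** The *relative leakage* of $U$ is $\delta(X\to U)=1-M(X|U)/M(X)$. The *worst-case speed-up* is
$$\Gamma_m(\delta)=\sup\frac{M(X)}{M(X|U^m)},$$
where the supremum is over all $n$, all priors, and all conditionally independent releases with $\delta(X\to U_j)\le\delta$ for every $j$.

For $\rho=1$, the relative leakage is $GL(X\to U)/H_G(X)$, and the speed-up is the multiplicative leakage of [1, Remark 5].

Apply Proposition 1 to each $U_j$, with the $V_j$ conditionally independent. Since $V^m$ determines $U^m$,
$$M(X|U^m)\ge M(X|V^m)=\int\Phi\Big(x\mapsto p_x^{1-m}\prod_j1_{A_j(x)}(t_j)\Big)\,dt_1\cdots dt_m. \tag{4}$$

**Remark 1.** For $\rho=1$ we have $2\Phi(f)=\sum_xf(x)+\sum_{x,x'}\min(f(x),f(x'))$. Hence a uniform secret satisfies $GL(X\to U)=\frac1n\sum_{x<x'}d_{TV}(p_{U|x},p_{U|x'})$. Total variation is subadditive for product measures, so the speed-up for a uniform secret is at most $1/(1-m\delta)$ when $m\delta<1$.

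## III. Composition law

**Theorem 1.** *Let $\rho\ge1$ and $c_\rho=\sqrt{2\rho(1+\rho)/(1+2\rho)}$.*

1. *$\Gamma_m(0)=\binom{(1+\rho)m-1}{\rho}$, a generalized binomial coefficient.*
2. *For every $\Delta_0\in(0,1)$ there is $K=K(\rho,\Delta_0)$ such that, for all $m\ge1$ and $0\le m\delta\le\Delta_0$,*
$$K^{-1}m^\rho e^{c_\rho m\sqrt\delta}\le\Gamma_m(\delta)\le K\,m^\rho e^{c_\rho m\sqrt\delta}.$$
3. *If $m\delta\ge1$, then $\Gamma_m(\delta)=\infty$.*

For guessing entropy, $\Gamma_m(0)=2m-1$ and $c_1=2/\sqrt3$. Since $\Gamma_m$ is non-decreasing in $\delta$, we obtain the following rule for setting budgets.

**Corollary 1.** *A per-release budget $\delta_m$ keeps the speed-up $O(m^\rho)$ if and only if $\delta_m=O(m^{-2})$. It keeps the speed-up polynomial in $m$ if and only if $\delta_m=O(m^{-2}\ln^2m)$.*

Informally, the square root arises as follows. Consider a list of the $k$ most likely candidates whose boundary is randomized over $wk$ ranks. It misplaces about $wk$ candidates by about $wk$ places each, so its relative leakage is of order $w^2$. Yet the secret falls in the randomized zone with probability of order $w$, and the list then excludes a constant fraction of its close competitors.

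Theorem 1 follows from Theorems 2–4 and Proposition 2 below.

### A. Zero leakage

**Theorem 2.** *For every $\rho>0$, $\Gamma_m(0)=\binom{rm-1}{\rho}$.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. By (2) and (3), zero leakage forces every list to have the form $[k]$. Thus $A_j(x)=[0,p_x)$ up to endpoints. Conversely, releasing the list $S_j(V_j)$ for these sets has zero leakage and gives equality in (4).

Let $N(t)=|\{x:p_x>t\}|$. In (4), put $t=\max_jt_j$, whose volume element is $mt^{m-1}dt$. Apply (1) with $v=(t/a)^{1-m}$. This gives
$$M(X|V^m)=\int_0^1m(m-1)a^{m-2}J(a)\,da,\qquad J(a)=\int C\big(N(t)-N(t/a)\big)\,dt. \tag{5}$$

For $0<\theta<1$ and integers $i,k\ge0$,
$$C(i+k)\le\theta^{-\rho}C(i)+(1-\theta)^{-\rho}C(k).$$
Indeed, among the numbers $1/\theta,\dots,i/\theta$ and $1/(1-\theta),\dots,k/(1-\theta)$, at most $d$ are $\le d$, for any $d>0$. So the $l$-th smallest is at least $l$.

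Take $i=N(t/a)$, $i+k=N(t)$ and $\theta=a^{1/r}$, and integrate over $t$. We get $M(X)\le\theta M(X)+(1-\theta)^{-\rho}J(a)$, that is,
$$J(a)\ge(1-a^{1/r})^rM(X).$$
The upper bound on $\Gamma_m(0)$ follows from the beta integral
$$\int_0^1m(m-1)a^{m-2}(1-a^{1/r})^r\,da=\binom{rm-1}{\rho}^{-1}.$$

For sharpness, use the weights $p_x=x^{-r}$ on $[n]$; normalization does not affect the ratio. Then $M(X)=\ln n+O(1)$. For $n^{-r}\le t\le1$ we have $N(t)-N(t/a)\le(1-a^{1/r})t^{-1/r}+1$. The range $t<n^{-r}$ contributes at most $1$ to $J(a)$. Hence $J(a)\le(1-a^{1/r})^r\ln n+O(1)$, uniformly in $a$. Let $n\to\infty$. ∎

The resulting bound on (5) is a fractional Hardy-type inequality, and power laws are the usual near-extremizers of such inequalities; compare [14].

### B. An attack on Zipf secrets

The lower bound applies to Zipf laws, which are a common model for passwords [15].

**Theorem 3.** *Let $\rho\ge1$, $0<s\le r$ and $m>r/s$. For every $\delta>0$ below a constant depending on $\rho$ and $s$, there are a prior $p_x\propto(1+o(1))x^{-s}$ on a large alphabet and a mechanism of relative leakage at most $\delta$ whose $m$ independent uses give a speed-up of at least*
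$$\frac12\Big(\frac{ms}r-1\Big)^\rho\exp\Big(c_\rho m\sqrt{s\delta/r}-O(m\delta)\Big).$$
*The implied constant depends only on $\rho$ and $s$.*

*Proof.* Fix $w\in(0,1]$. Let $\xi=1+w(1-\Theta^\rho)$ with $\Theta$ uniform on $[0,1]$, and let $\varphi(y)=\Pr(\xi>y)$. Thus $\varphi^\rho$ falls linearly from $1$ to $0$ on $[1,1+w]$. Put
$$P(x)=\sum_{k\ge1}k^{-s-1}\varphi(x/k),\qquad Q(x)=\sum_{k\ge1}k^{-s-1}\varphi(x/k)^r .$$
These are Riemann sums, so as $x\to\infty$,
$$P(x)\sim\frac{\mathbb E\xi^s}{s}x^{-s},\qquad \frac{Q(x)}{P(x)}\to g:=\frac{\int y^{s-1}\varphi(y)^r\,dy}{\int y^{s-1}\varphi(y)\,dy}.$$

Let $p_x\propto P(x)$ on $[n]$. Given $X=x$, the mechanism draws $k$ with probability $k^{-s-1}\varphi(x/k)/P(x)$. It releases a list $S\subset[n]$ that contains $x$, and contains each other $x'$ independently with probability $\varphi(x'/k)$.

*Leakage.* Let $\Pr_k$ be the law of a list that contains every $x'\in[n]$ independently with probability $\varphi(x'/k)$. The joint law of $(x,k,S)$ is proportional to $k^{-s-1}\Pr_k(S)1_{x\in S}$. So the posterior is uniform on $S$. With a common normalization,
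$$M(X)-M(X|U)=\sum_kk^{-s-1}\mathbb E_k\Lambda(S),\qquad M(X)\sim\frac{\mathbb E\xi^s}s\sum_{x\le n}x^{\rho-s}.$$
The last sum diverges because $s\le r$.

For $k\ge n$ we have $S=[n]$ and $\Lambda(S)=0$. For $k<n$, extending the random list beyond $n$ can only increase $\Lambda$. Jensen's inequality then gives
$$\mathbb E_k\Lambda(S)\le\sum_{x\ge1}x^\rho\varphi(x/k)-\frac1r\Big(\sum_{x\ge1}\varphi(x/k)\Big)^r=\frac{k^r}r\big(\mathbb E\xi^r-(\mathbb E\xi)^r+o(1)\big).$$
Therefore
$$\limsup_{n\to\infty}\delta(X\to U)\le\delta_w:=\frac sr\cdot\frac{\mathbb E\xi^r-(\mathbb E\xi)^r}{\mathbb E\xi^s}. \tag{6}$$

*Attack.* Guess the members of $S_1\cap\dots\cap S_m$ in decreasing order of $x$, that is, least likely first. Given $X=x$ and $k_1,\dots,k_m$, the number $W$ of wrong guesses is a sum of independent Bernoulli variables. Its mean is $Y=\sum_{x<x'\le n}\prod_j\varphi(x'/k_j)$.

Such a sum satisfies $\mathbb E[Wf(W)]\le Y\,\mathbb Ef(W+1)$ for non-decreasing $f$. Iterating gives $\mathbb E(W+1)^l\le(Y+l)^l$ for $l=\lceil\rho\rceil$, and hence $\mathbb E(W+1)^\rho\le(Y+l)^\rho$.

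By Hölder's inequality, uniformly in $x'>x$ as $x\to\infty$,
$$\mathbb E[\varphi(x'/k)^\rho\mid X=x]\le\frac{Q(x)^{1/r}Q(x')^{\rho/r}}{P(x)}=(g+o(1))(x/x')^{s\rho/r}.$$
Minkowski's inequality now yields, uniformly in $n$,
$$\mathbb E[(W+1)^\rho\mid X=x]^{1/\rho}\le l+(g^{m/\rho}+o(1))\sum_{x'>x}(x/x')^{ms/r}\le\frac{(g^{m/\rho}+o(1))\,x}{ms/r-1}.$$
Since $\sum_xx^\rho P(x)$ diverges,
$$\liminf_{n\to\infty}\frac{M(X)}{M(X|U^m)}\ge\Big(\frac{ms}r-1\Big)^\rho g^{-m}. \tag{7}$$

Finally, $\operatorname{Var}\xi=w^2\rho^2/(r^2(1+2\rho))$, and expansion at $w=0$ gives
$$\delta_w=\frac{s\rho^3w^2}{2r^2(1+2\rho)}(1+O(w)),\qquad 1-g=\frac{s\rho^2w}{r(1+2\rho)}(1+O(w)).$$
Hence $-\ln g\ge1-g=c_\rho\sqrt{s\delta_w/r}-O(\delta_w)$. Choose $w$ with $\delta_w=\delta-\delta^2$, and take $n$ large. ∎

Taking $s=r$ proves the lower bound in Theorem 1(2). The case $\delta=0$ follows from Theorem 2. In the other cases not covered by Theorem 3, $m$ is bounded and $\Gamma_m\ge1$ suffices.

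### C. The matching bound for every prior

The converse needs only a bound on the total leakage.

**Theorem 4.** *Let $\rho\ge1$ and $0<\Delta_0<1$. If $\sum_j\delta(X\to U_j)\le\Delta\le\Delta_0$, then*
$$M(X)\le K(\rho,\Delta_0)\,m^\rho e^{c_\rho\sqrt{m\Delta}}\,M(X|U^m).$$

*Proof.* We may assume $m\ge m_0$ and $m\Delta\ge K_0$, for large constants $K_0$ and $m_0\ge K_0/\Delta_0$. This is arranged by adding constant releases and enlarging $\Delta$, which changes the claimed bound by a bounded factor. All implied constants below depend only on $\rho$ and $\Delta_0$, and $K_0,m_0$ are chosen last. Put
$$z=c_\rho\sqrt{m\Delta},\qquad \eta=\frac2{c_\rho}\sqrt{\Delta/m}.$$
Then $z\asymp m\eta$ is large and $m\eta^2=O(1)$.

We will group the candidates into cells of nearly equal rank and probability, and count the members of a cell that survive all the lists. Step 2 gives the exponent. Steps 1, 3 and 4 control the errors.

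**Step 1: Removing exposed candidates.** For a subset $\mathcal X'$ of the alphabet, put
$$M_0(\mathcal X')=\Phi(p1_{\mathcal X'}),\qquad M_j(\mathcal X')=\int C(|S_j(t)\cap\mathcal X'|)\,dt,\qquad L=\sum_j(M_0-M_j).$$
The identities (3) apply to any subset after relabelling, so $M_j\le M_0$. Let $\kappa=(1-\Delta_0)/2$, and choose $\mathcal X'$ to maximize $(1-\kappa)M_0-L$. Comparison with the full alphabet gives
$$(1-\kappa)M_0(\mathcal X')-L(\mathcal X')\ge(1-\kappa-\Delta)M(X).$$
Hence $M:=M_0(\mathcal X')$ satisfies $M\ge\kappa M(X)$ and $L(\mathcal X')\le\Delta M$.

Restricting to $\mathcal X'$ only decreases the integral in (4). Relabel $\mathcal X'$ as $[n]$ in decreasing order of probability, without renormalizing. Restrict the lists to it, and sort them again so that $N_j(t)=|S_j(t)|$ is non-increasing. Put $N(t)=|\{x:p_x>t\}|$. We have
$$\sum_j\int\Lambda(S_j(t))\,dt\le\Delta M. \tag{8}$$

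Deleting $x$ lowers $M_0$ by $a=\int_0^{p_x}N^\rho\ge x^\rho p_x$, and lowers $M_j$ by $a_j=\int_{A_j(x)}N_j^\rho$. For every $t$,
$$\int_0^tN_j\le\sum_x\min(t,p_x)=\int_0^tN.$$
Convexity and summation by parts then give $\int_0^t(N^\rho-N_j^\rho)\ge\int_0^t\rho N_j^{\rho-1}(N-N_j)\ge0$. Thus $a_j\le\int_0^{p_x}N_j^\rho\le a$. Maximality gives $\sum_j(a-a_j)\le(1-\kappa)a$, so
$$\int_{A_j(x)}N_j^\rho\ge\kappa x^\rho p_x\quad\text{for all }x,j. \tag{9}$$

If $M\le m^\rho$, the theorem follows from $M(X|U^m)\ge1$. So assume $M>m^\rho$. Using $k^\rho\le k^r/m+m^{\rho-1}k$ and $\int N_j\le1$, we get
$$\int N_j^r\le rM,\qquad \int N_j^\rho=O(M/m). \tag{10}$$
From now on, $\mathbb E$ denotes expectation under the distribution $\mu(x)=x^\rho p_x/M$.

**Step 2: The main inequality.** For $a,\psi\in[0,1]$, define
$$\ell(a,\psi)=a(1-r\psi)+\rho\psi^{r/\rho}.$$
This is affine in $a$, and Young's inequality gives $\ell(a,\psi)\ge a-a^r\ge0$. Put
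$$\chi(y,k)=\frac{k^\rho-y^\rho}{\eta y^\rho},\qquad \psi(y,k)=\frac{1+\max\{-1,\min\{\chi(y,k),\rho\}\}}r .$$
Thus $\psi$ rises from $0$ to $1$ within the range $k/y=1+O(\eta)$, and it is $O(1/\eta)$-Lipschitz in $\ln y$. Let $\hat x=e^{\lfloor m\ln x\rfloor/m}$. For a list $S$ of size $k$, let
$$\Lambda^+(S)=\sum_{x\in S\triangle[k]}\big(|x^\rho-k^\rho|-\rho\eta x^\rho\big)_+ .$$
We claim that
$$\sum_xx^\rho\ell\big(1_S(x),\psi(\hat x,k)\big)+\frac{\Lambda^+(S)}\eta\le\frac{\Lambda(S)}\eta+\frac{\rho\eta k^r}{2(1+2\rho)}+O\Big(\frac{k^r}m+k^\rho\Big). \tag{11}$$

The claim is trivial for $k=0$. Otherwise, replacing $\hat x$ by $x$ affects $O(\eta k+1)$ terms, each by $O(k^\rho/(m\eta))$. This is within the error term. Next,
$$\ell(1_S(x),\psi(x,k))-\ell(1_{[k]}(x),\psi(x,k))\le1_{S\triangle[k]}(x)\min\{|\chi(x,k)|,\rho\}.$$
By (2), the right side, multiplied by $x^\rho$ and summed, equals $(\Lambda(S)-\Lambda^+(S))/\eta$.

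It remains to treat $S=[k]$. The function $y\mapsto\ell(1_{y\le k},\psi(y,k))$ is bounded and unimodal, and it vanishes unless $-1<\chi<\rho$. So its sum over the positive integers is its integral plus $O(1)$. On its support, $y^\rho=k^\rho(1+O(\eta))$ and $|dy|=(k\eta/\rho)(1+O(\eta))\,|d\chi|$. Finally,
$$\int_{-1}^\rho\rho\Big(\frac{1+\chi}r\Big)^{r/\rho}d\chi-\int_0^\rho\chi\,d\chi=\frac{\rho^2}{2(1+2\rho)}.$$
Since $\eta^2=O(1/m)$, this proves (11).

Now define
$$b_j(x)=\int\ell\big(1_{A_j(x)}(t),\psi(\hat x,N_j(t))\big)\,dt,\qquad Z(x)=\sum_j\frac{b_j(x)}{p_x},\qquad \Sigma=\frac1{\eta M}\sum_j\int\Lambda^+(S_j(t))\,dt.$$
Integrate (11), sum over $j$, and use (8) and (10). This gives
$$\mathbb EZ+\Sigma\le\frac\Delta\eta+\frac{c_\rho^2}4m\eta+O(1)=z+O(1). \tag{12}$$
In particular, $\mathbb EZ\le2z$. The term $\Sigma$ will absorb the errors.

**Step 3: Selecting regular candidates.** We use a rising-sun argument. Call an interval $I\subset[n]$ *heavy* if $\mathbb E[Z|I]>4z$. Remove a heavy interval with the largest right endpoint, and repeat to the left of it for as long as possible. The removed set has $\mu$-mass at most $1/2$, and its removal does not increase the mean of $Z$. No remaining point is the right endpoint of a heavy interval.

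Choose a constant $c\in(0,1/2]$ such that $|\psi(\hat y,k)-\psi(\hat y',k)|\le1/2$ for all $k$ whenever $y\le y'\le e^{c\eta}y$. This is possible because $m\eta$ is large. Put $\epsilon=(\kappa/3)^{1/\rho}$. Remove also every $x$ such that $x<2/(c\eta)$ or, for some $j$,
$$\int_{N_j>m^3x}N_j^\rho>\frac\kappa3x^\rho p_x\qquad\text{or}\qquad|\{N_j\ge\epsilon x\}|>m^3p_x. \tag{13}$$
The small $x$ have mass $O(\eta^{-\rho}/M)=O(1/z)$. Those satisfying (13) have mass $O(m^{-2})$, by (10) and the bounds
$$\sum_x\int_{N_j>m^3x}N_j^\rho\le m^{-3}\int N_j^r,\qquad \sum_xx^\rho|\{N_j\ge\epsilon x\}|\le\epsilon^{-r}\int N_j^r .$$
The set $\mathcal R$ that remains therefore satisfies
$$\mu(\mathcal R)\ge\tfrac13,\qquad \mathbb E[Z|\mathcal R]\le(1+O(1/z))\,\mathbb EZ\le\mathbb EZ+O(1). \tag{14}$$

Let $x\in\mathcal R$. Split the integral in (9) according to whether $N_j<\epsilon x$, $N_j>m^3x$, or neither. Each of the first two parts is at most $\kappa x^\rho p_x/3$. Since $\{N_j\ge\epsilon x\}\subset[0,m^3p_x]$, we obtain
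$$|A_j(x)\cap[0,m^3p_x]|\ge\tfrac\kappa3m^{-3\rho}p_x. \tag{15}$$

We next show that there are constants $T$ and $\theta_*\in(0,1]$ such that
$$p_y\le(1+T\theta)p_x\quad\text{for }x\in\mathcal R,\ \ \eta\le\theta\le\theta_*,\ \ xe^{-\theta}\le y\le x. \tag{16}$$
If $y\le y'\le e^{c\eta}y$, the choice of $c$ gives
$$\ell(1,\psi(\hat y,k))+\ell(0,\psi(\hat y',k))\ge\min\{\ell(1,\tfrac34),\ell(0,\tfrac14)\}>0.$$
Integrate this over $A_j(y)\setminus A_j(y')$, which has measure at least $p_y-p_{y'}$, and average over $j$. The result is
$$p_y-p_{y'}\le O(1/m)\big(p_yZ(y)+p_{y'}Z(y')\big). \tag{17}$$

Let $h=\lfloor c\eta x/2\rfloor\ge1$ and $l=\lceil\theta x/h\rceil$, so that $l+1=O(\theta/\eta)$. For $0\le i\le l$, let $P_i$ be the average of $p$ over the integers in $(x-(i+1)h,\,x-ih]$. For small $\theta_*$, the union $I$ of these blocks lies in $[x/2,x]$. Apply (17) to the pairs $(y,x)$ with $y$ in the first block, and to the pairs $(y,y+h)$ with $y$ in the others. Neither $\{x\}$ nor $I$ is heavy, and $y^\rho$ varies by a bounded factor on $I$. Telescoping therefore gives
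$$P_l-p_x\le O(1/m)\Big(p_xZ(x)+\frac1h\sum_{y\in I}p_yZ(y)\Big)\le O(z/m)(l+1)P_l=O(\theta)P_l .$$
Since $p_y\le P_l$ for $y\ge xe^{-\theta}$, (16) follows when $\theta_*$ is small enough.

**Step 4: Bounding displacements.** Put
$$\hat p_x=e^{\lceil m\ln p_x\rceil/m},\qquad d_j(x)=\frac{|[0,\hat p_x]\setminus A_j(x)|}{\hat p_x}.$$
Let $4\rho\eta\le\theta\le\theta_*/3$. Define $f_j(x)$ as the measure of the set of $t$ for which $x\in S_j(t)\triangle[N_j(t)]$ and $N_j(t)\notin(xe^{-\theta},xe^\theta)$. For such $t$, we have $|x^\rho-N_j(t)^\rho|-\rho\eta x^\rho\ge\theta x^\rho/4$. Hence
$$\frac1M\sum_{j,x}x^\rho f_j(x)\le\frac{4\eta}\theta\Sigma. \tag{18}$$

For $x\in\mathcal R$, let $y=\lfloor xe^{-2\theta}\rfloor$. Then $y\ge xe^{-3\theta}$, because $x\ge4/\eta$. The set $J=\{N_j\ge xe^{-\theta}\}$ is an initial interval, and
$$|J\setminus A_j(y)|\le f_j(y),\qquad |A_j(x)\setminus J|\le f_j(x).$$
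Consequently,
$$|[0,p_x]\setminus A_j(x)|=|A_j(x)\setminus[0,p_x]|\le p_y-p_x+f_j(y)+f_j(x).$$
With $T'=3T+1$, (16) gives $(d_j(x)-T'\theta)_+\le(f_j(x)+f_j(y))/p_x$. The map $x\mapsto y$ is at most two-to-one, and $x\le ey$. So (14) and (18) imply
$$\sum_j\mathbb E[(d_j-T'\theta)_+\mid\mathcal R]\le O(\eta/\theta)\,\Sigma. \tag{19}$$

Define
$$D(x)=\sum_j\Big(d_j(x)^2+\big(d_j(x)-\tfrac1{8\rho}\big)_+\ln m\Big).$$
For the squares, use $d^2\le2(T'\theta)^2+2(d-T'\theta)_+$ and (19) with $\theta=\lambda\eta$, where $\lambda\ge4\rho$ is a constant. For the other terms, use (19) with $\theta=\min\{\theta_*/3,1/(8\rho T')\}$. This gives
$$\mathbb E[D|\mathcal R]\le O(\lambda^2)+O(1/\lambda+\eta\ln m)\,\Sigma. \tag{20}$$

**Step 5: Counting survivors.** Partition $\mathcal R$ into cells $B$ on which $\hat x$ and $\hat p_x$ are constant, with values $x_B$ and $q_B$. By (1), (4) and $C(\sum_Bk_B)\ge\sum_Bk_B^r/r$,
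$$M(X|U^m)\ge\frac1r\sum_Bq_B^{1-m}\Big\|\sum_{x\in B}\prod_j1_{A_j(x)}(t_j)\Big\|_r^r. \tag{21}$$
We bound each norm by duality, as in the variational form of Sibson's information [16].

Fix $B$ and $j$. Write $q=q_B$, and let $\langle\cdot\rangle$ be the uniform average over $x\in B$. Put
$$F=\langle1_{A_j(x)}\rangle,\qquad \Psi_j=\max\{F^\rho,\ m^{-4}1_{[0,m^3q]}\},$$
$$u(x)=\frac1q\int_{A_j(x)}F^\rho,\qquad \gamma_j(x)=\frac{\big(\int_{A_j(x)}\Psi_j\big)^r}{q\,\|\Psi_j\|_{r/\rho}^r}.$$
Then $0\le u\le1$, $\langle u\rangle=\frac1q\int F^r$, and $\int\Psi_j^{r/\rho}\le q(\langle u\rangle+1/m)$. By (15),
$$\gamma_j(x)\ge\frac{\max\{u(x),m^{-O(1)}\}^r}{(\langle u\rangle+1/m)^\rho}.$$
Use $\ln v\le v-1$ in the denominator, and $-\ln u\le(1-u)+(1-u)^2$ when $u\ge1/2$. This gives
$$-\langle\ln\gamma_j\rangle\le1-\langle u\rangle+\frac\rho m+O(1)\Big\langle(1-u)^2+(\tfrac34-u)_+\ln m\Big\rangle. \tag{22}$$

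Since $\hat x$ is constant on $B$, $\ell$ is affine in its first argument, and $\int F\ge q(1-1/m)$,
$$1-\langle u\rangle\le\frac1m+\frac1q\int(F-F^r)\le\frac1m+\Big\langle\frac{b_j(x)}{p_x}\Big\rangle .$$
Also,
$$1-u(x)\le\frac1q\int_0^q\big[(1-1_{A_j(x)})+\rho(1-F)\big]\le\rho\big(d_j(x)+\langle d_j\rangle\big).$$
The last expression averaged in (22) is a convex non-decreasing function of $1-u$. So its average does not decrease if we replace $1-u$ by $2\rho d_j$. Summing over $j$, we obtain for a constant $K_1$ that
$$-\sum_j\langle\ln\gamma_j\rangle\le\langle Y\rangle+O(1),\qquad Y=Z+K_1D. \tag{23}$$
Choose $\lambda$, and then $m_0$, large enough that (20) gives $K_1\mathbb E[D|\mathcal R]\le\Sigma+O(1)$. Then (12) and (14) yield
$$\mathbb E[Y|\mathcal R]\le z+O(1). \tag{24}$$

Apply Hölder's inequality in (21) with the test function $\prod_j\Psi_j(t_j)$, followed by the arithmetic–geometric mean inequality and (23). The term of $B$ is at least
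$$q_B\Big(\sum_{x\in B}\prod_j\gamma_j(x)^{1/r}\Big)^r\ge\Omega(1)\,q_B|B|^re^{-\langle Y\rangle}.$$
Put $w_B=q_Bx_B^\rho|B|$ and $w=\sum_Bw_B$. On $B$ we have $x^\rho p_x=e^{O(1/m)}q_Bx_B^\rho$. So $w=\Omega(M)$, and by (24) the $w_B$-weighted average of $\langle Y\rangle$ is at most $z+O(1)$. Jensen's inequality for the convex function $(a,y)\mapsto a^{-\rho}e^{-y}$, with $a=x_B/|B|$, now gives
$$M(X|U^m)\ge\Omega(1)\,w\Big(\frac1w\sum_Bq_Bx_B^r\Big)^{-\rho}e^{-z}. \tag{25}$$

It remains to show that $\sum_Bq_Bx_B^r=O(mM)$. The rectangle $[q_B/e^2,q_B/e]\times[x_B^r/e,x_B^r]$ has area of order $q_Bx_B^r$. It lies under the graph of $N^r$, and the area under that graph is at most $rM$. The labels $\lfloor m\ln x\rfloor$ and $-\lceil m\ln p_x\rceil$ are both non-decreasing in $x$, so their sum identifies the cell. For the rectangles that contain a given point, each label is confined to a range of length $O(m)$. Every point is thus covered $O(m)$ times, which proves the claim.

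By (25), $M(X|U^m)=\Omega(Mm^{-\rho}e^{-z})$. Since $M\ge\kappa M(X)$, the theorem follows. ∎

### D. Where composition fails

**Proposition 2.** *If $m\delta\ge1$, then $\Gamma_m(\delta)=\infty$. Moreover, for every $\delta>0$, two releases give an unbounded speed-up if the second mechanism may be chosen after seeing the first output. This holds even though every mechanism used has relative leakage at most $\delta$ under the prior.*

*Proof.* Take $L$ blocks, where block $l$ has $\nu^l$ candidates of weight $\nu^{-rl}$ each, and let $\nu\to\infty$. Each block contributes $1/r+o(1)$ to the unnormalized guessing moment. The total weight tends to zero, so $M(X)\to\infty$. Let $E_l$ reveal $X$ if it lies in block $l$, and be blank otherwise. The other blocks still contribute $1/r+o(1)$ each, so $\delta(X\to E_l)\to1/L$.

For the first claim, take $L=m$. Let $U_j$ be $E_j$, replaced independently by an erasure symbol with probability $\varepsilon$. Its relative leakage tends to $(1-\varepsilon)/m<\delta$, while $M(X|U^m)\le1+m\varepsilon M(X)$. Let $\nu\to\infty$ and then $\varepsilon\to0$.

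For the second claim, take $L>1/\delta$. Draw $V$ uniformly between zero and the weight of $X$, and release the largest $l\le L$ with $V<\nu^{-rl}$. This release has zero leakage. For every value of $X$, it names the block of $X$ with probability at least $1-\nu^{-r}$. Then release $E_l$. The remaining guessing moment is at most $1+\nu^{-r}M(X)$. ∎

**Remark 2.** Theorem 2 does survive adaptive choice. Every zero-leakage mechanism can be simulated from a fresh $V_j$ that is uniform on $[0,p_X)$, so $V^m$ simulates the whole interaction. Adaptive composition is therefore bounded at $\delta=0$ and unbounded at every $\delta>0$.

## IV. Numerical results

For $\rho=1$ and $s=2$, the quantities in (6) and (7) are
$$\delta_w=\frac{w^2/12}{1+w+w^2/3},\qquad g=\frac{1+2w/3+w^2/6}{1+w+w^2/3}.$$
The table compares Remark 1, Theorem 2 and the lower bound $(m-1)g^{-m}$. In each row, $\delta>\delta_w$ and $m\delta<1$. The last two columns are suprema over alphabets, and approaching them requires very large $n$.

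| $m$ | $\delta$ | $w$ | Speed-up for a uniform secret | $\Gamma_m(0)$ | $\Gamma_m(\delta)$ |
|---|---|---|---|---|---|
| 10 | 3.6% | 1 | $\le1.57$ | 19 | $\ge100$ |
| 100 | 0.57% | 0.3 | $\le2.33$ | 199 | $\ge8.3\times10^5$ |
| 1000 | 0.076% | 0.1 | $\le4.17$ | 1999 | $\ge9.9\times10^{16}$ |

In the last row, each release shortens the search by less than one part in a thousand. Adding the leakages, which is valid for a uniform secret, underestimates the worst-case speed-up by more than sixteen orders of magnitude.

## V. Conclusions and future work

Guessing leakage has a composition law that holds for every prior and does not depend on the alphabet size. We found it exactly at zero leakage, and up to a constant factor whenever the total budget is bounded below one. The law shows that $m$ curators need relative budgets of order $m^{-2}$ to stay within a constant factor of the zero-leakage guarantee.

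Three questions remain. We have not determined how the constant in Theorem 1 behaves as $m\delta$ approaches one. For $0<\rho<1$ and $0<m\delta<1$, the order of $\Gamma_m(\delta)$ is open; Step 1 uses $\rho\ge1$. Finally, Theorem 3 gives only a lower bound for Zipf exponents $s<1+\rho$, and it would be useful to know the sharp exponent for each given prior.

## References

[1] S. A. Osia, B. Rassouli, H. Haddadi, H. R. Rabiee, and D. Gündüz, "Privacy against brute-force inference attacks," *Proc. IEEE ISIT*, 2019. arXiv:1902.00329.

[2] J. L. Massey, "Guessing and entropy," *Proc. IEEE ISIT*, 1994.

[3] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," *Proc. IEEE FOCS*, 2010.

[5] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

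[6] B. Wu, A. B. Wagner, I. Issa, and G. E. Suh, "Strong asymptotic composition theorems for Sibson mutual information," arXiv:2005.06033.

[7] S. Taylor, P. K. Vippathalla, and J. P. Coon, "The asymptotic behaviour of information leakage metrics," arXiv:2409.13003.

[8] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen, and M. Médard, "Centralized vs decentralized targeted brute-force attacks: Guessing with side-information," arXiv:2008.12823.

[9] A. McIver, L. Meinicke, and C. Morgan, "Compositional closure for Bayes risk in probabilistic noninterference," arXiv:1007.1054.

[10] G. R. Kurri, M. A. Managoli, and V. M. Prabhakaran, "Maximal guesswork leakage," arXiv:2405.02585.

[11] T. Börgers, A. Hernando-Veciana, and D. Krähmer, "When are signals complements or substitutes?" *J. Econ. Theory*, vol. 148, 2013.

[12] R. M. Neal, "Slice sampling," *Ann. Statist.*, vol. 31, 2003.

[13] C. T. Li, "Discrete layered entropy, conditional compression and a tighter strong functional representation lemma," arXiv:2501.13736.

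[14] R. L. Frank and R. Seiringer, "Non-linear ground state representations and sharp Hardy inequalities," *J. Funct. Anal.*, vol. 255, 2008.

[15] D. Wang, H. Cheng, P. Wang, X. Huang, and G. Jian, "Zipf's law in passwords," *IEEE Trans. Inf. Forensics Security*, vol. 12, 2017.

[16] R. Sibson, "Information radius," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 14, 1969.
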